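# REFERRALS AS EVIDENCE: OPTIMAL COVERAGE RATES FOR CERTIFIED EVALUATION WITH MANY RESPONSES PER PROMPT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ABC panel accepts the confident grades of LLM judges, refers the others to a human, and certifies the accepted error rate even when dependent responses share a prompt. We determine, up to constant factors, how much coverage such a certificate must lose against the best safe threshold, given $G$ human-graded prompts with $K$ responses each. Validity is required under arbitrary dependence within prompts. Coverage is measured for a fixed panel in a random-effects model, where each prompt's error curve deviates by $\omega$ from a smooth increasing mean curve. Let $\sigma^2=\omega^2+1/K$. For rules that decide from scores alone, as ABC does, the minimax loss is of order $\sigma/\sqrt G+1/G$. For rules that also read the human grades of the responses they have already referred, it is of order
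$$\min\{\sigma/\sqrt G,\ \omega^2+K^{-1/2}\},$$
with every referral counted as lost coverage. In particular, when responses happen to be independent, protection against arbitrary dependence costs only a constant factor, even with a single graded prompt. The main construction is a sequential audit based on the ballot theorem. Uniform audits of a fixed size cannot match its rate in general.

## 1 INTRODUCTION

Selective evaluation divides grading between LLM judges and people. The ABC panel (Anonymous, 2026) admits judges, blends them into a score, and certifies a threshold on that score. Its certificate allows arbitrary dependence among the responses to a prompt, because it treats each prompt as one observation. This protection becomes expensive when prompts are few and responses are many.

Consider Bob, who runs an essay examination. He has human grades for eight past prompts, with thousands of responses each. For future prompts he would like to promise the following:

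> *At 95% confidence, no more than 15% of the automated grades that we keep are wrong.*

Even if his panel is perfect, no valid certificate lets him keep any grade on the basis of scores alone, except with probability below 19% (Proposition 1). Eight prompts cannot exclude a rare kind of prompt on which every grade fails. Bob has one more resource, however. Each referred response returns with a human grade, which tells him something about the other responses to the same prompt.

Using this resource raises three difficulties. First, an audit consumes the coverage that it is meant to recover. Second, an audit of $t$ responses measures an error rate only to within about $t^{-1/2}$, so slightly bad prompts are costly to detect. Third, referring a whole prompt removes its errors but does not compensate for bad prompts that went undetected.

In this paper, we give two rules that overcome these difficulties. The *ballot rule* catches a slightly bad prompt only rarely, with probability at least proportional to its excess error beyond a small tolerance. When it does, it keeps only the most confident grades, whose low error rate pays for the cases it missed. The *balance rule* estimates a prompt's total error once and then subtracts the errors that referrals reveal. We prove that the ordinary threshold and these two rules together attain the minimax rate in a random-effects model, for every $G$, $K$ and level of heterogeneity.

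The result shows where the ABC certificate can be improved in that model. If $\sigma\ge G^{-1/2}$, thresholds already achieve the best rate among all rules. If $\sigma\ll G^{-1/2}$, every rule based on scores alone loses order $1/G$, whichever test certifies it, and referrals remove that loss.

## 2 RELATED WORK

Certificates for selective prediction commonly test a menu of rules on held-out data (Angelopoulos et al., 2025), as Jung et al. (2025) do for LLM judges. Recent work certifies risk and acceptance jointly (Yu & Liu, 2026), bounds the sample size needed under a coverage floor (Liu et al., 2026), and computes the chance that a binomial certificate succeeds (Priye et al., 2026). ABC handles dependent responses by betting on prompt totals. Grouped data have also been studied for prediction sets (Dunn et al., 2023; Duchi et al., 2024). We know of no minimax coverage result for selective rules that learn within a group.

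For a fixed rule, certification is a test of a bounded mean. Betting tests (Waudby-Smith & Ramdas, 2024) have recently been made Gaussian-efficient (Martinez-Taboada & Ramdas, 2026). Gaffke's test has been proved valid and efficient (Vlassis & Thomas, 2026; Ming et al., 2026), and Zhu & Duchi (2026) give further optimal tests. None can remove the $1/G$ term, which follows from the contamination argument of Bahadur & Savage (1956). We remove it by changing the rule, so that the excess error itself is truncated. The resulting trade-off resembles that of robust mean estimation (Catoni, 2012).

Inspecting a batch to limit its average outgoing error goes back to Dodge & Romig (1941). Wald & Wolfowitz (1945) steer inspection by a running estimate of the defects passed, an idea that our balance rule shares. In those schemes corrected items count as good output, whereas referred responses earn no credit in a selective risk. Kang et al. (2020) and Candès et al. (2025) audit model labels to obtain a guarantee for one dataset. Our ballot rule borrows two further ideas: rare detection can be offset by a large penalty (Becker, 1968), and random walks can turn one coin into another (Nacu & Peres, 2005). Our contribution is the combination of audits within prompts and certification across prompts at the optimal rate.

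## 3 CERTIFICATION WITH REFERRALS

### 3.1 Overview

We hold the fitted panel fixed. A prompt consists of $K$ pairs $(U_i,L_i)$. The *rank* $U_i\in[0,1]$ is a fixed decreasing transform of the panel's confidence, and $L_i\in\{0,1\}$ indicates that the panel's grade is wrong. Prompts are i.i.d. from a law $P$, with any dependence inside a prompt.

A *rule* sees all ranks and refers responses one at a time, learning $L_i$ for each. At some point it stops and accepts the rest. It may randomize. Writing $a_i=1$ when response $i$ is accepted, we define its coverage and excess error by
$$\mathrm{cov}=\mathbb E_P\frac1K\sum_i a_i,\qquad \vartheta=\mathbb E_P\frac1K\sum_i a_i(L_i-\varepsilon).$$
The rule is *safe* if $\vartheta\le0$. At positive coverage, this says that the response-weighted selective risk used by ABC is at most $\varepsilon$. A rule is *static* if it ignores the labels that it learns.

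A *certificate* maps $G$ fully graded prompts to a rule, possibly the rule that refers everything. It is *valid* if, for **every** $P$, it returns an unsafe rule with probability at most $\delta$. Given its training data, Step C of ABC is a valid certificate that returns static rules.

**The model for coverage.** Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $\rho\in(0,1/3)$. Constants $c,C,C_1,\dots$, and those implicit in $\asymp$, depend only on these three numbers. A continuously differentiable curve $q$ on $[0,1]$ is *regular* if $\rho\le q\le1-\rho$, $\rho\le q'\le1/\rho$, and
$$\Psi(\tau)=\int_0^\tau\{q(u)-\varepsilon\}\,du$$
vanishes at some $\tau^*\in[2\rho,1-\rho]$. We assume that regular curves exist. An example is $q(u)=0.05+0.3u$, with $\varepsilon=0.15$, $\rho=0.05$ and $\tau^*=2/3$.

A law is *regular* if a randomly chosen response has a uniform rank and $\mathbb P(L=1\mid U)=q(U)$ for a regular $q$. Then $\tau^*$ is the coverage of the best safe threshold, denoted $D_\varepsilon$ in ABC. A certificate has *shortfall at most $\gamma$* at $P$ if, with probability at least $1-\delta$, it returns a safe rule with $\mathrm{cov}\ge\tau^*-\gamma$.

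The random-effects class $\mathcal P_\omega$ consists of the following laws. Each prompt draws a curve $Q:[0,1]\to[0,1]$ whose mean $q$ is regular and which satisfies $\mathbb E\|Q-q\|_\infty^2\le\omega^2$. Given $Q$, the responses are i.i.d., with uniform ranks and error probabilities $Q(U_i)$.

Let $\Delta$ be the infimum of the $\gamma$ for which some valid certificate has shortfall at most $\gamma$ throughout $\mathcal P_\omega$. Define $\Delta_{\rm static}$ in the same way for certificates that return static rules.

**Theorem 1.** *For all $G,K\ge1$ and $\omega\in[0,1]$, with $\sigma^2=\omega^2+1/K$,*
$$\Delta_{\rm static}\asymp\frac{\sigma}{\sqrt G}+\frac1G,\qquad \Delta\asymp\min\Big\{\frac{\sigma}{\sqrt G},\ \omega^2+\frac1{\sqrt K}\Big\}.$$

Table 1: The three regimes of Theorem 1. In the last, the shortfall can be far below the prompt-level standard error $\sigma/\sqrt G$.

| Regime | Static rules | All rules | Attained by |
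|---|---|---|---|
| $\sigma\ge G^{-1/2}$ | $\sigma/\sqrt G$ | $\sigma/\sqrt G$ | threshold |
| $\sigma\ll G^{-1/2}$, $\ \omega\le\sqrt{G/K}$ | $1/G$ | $\sigma/\sqrt G$ | ballot rule (balance rule if $G=1$) |
| $\sigma\ll G^{-1/2}$, $\ \omega>\sqrt{G/K}$ | $1/G$ | $\omega^2+K^{-1/2}$ | balance rule |

To describe the rules, set $\theta=\rho^3/16$ and write the excess error of threshold $\tau$ on a given prompt as
$$X(\tau)=\frac1K\sum_i(L_i-\varepsilon)\mathbb I\{U_i\le\tau\}.$$
Regular laws have $\mathbb EX(\tau)=\Psi(\tau)$. On $\mathcal P_\omega$, conditioning on $Q$ gives $\operatorname{Var}X(\tau)\le\omega^2+1/K$.

### 3.2 The screen

Both rules first check that the most confident grades of the prompt are reliable. Let $z_i\in[-1,1]$ be a function of $(U_i,L_i)$. An *audit walk* for $z$ starts at zero. At each step it draws $i$ uniformly with replacement and refers that response. It then moves up by one with probability $(1+z_i)/2$, and otherwise down by one. Given the prompt, this is a simple random walk with drift $K^{-1}\sum_i z_i$. Each walk uses fresh randomness.

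**Screen with tolerance $x$.** Run the audit walk for $z_i=(L_i-\varepsilon)\mathbb I\{U_i\le\rho\}+4\theta$. The screen passes as soon as the walk reaches $-\lceil1/x\rceil$. If this has not happened within $\lceil2Kx/\theta\rceil$ steps, the screen fails and every response is referred.

**Lemma 1.** *Let $K^{-1/2}\le x\le1$ and fix any prompt. The screen makes at most $3Kx/\theta$ draws. If $X(\rho)>-2\theta$, it passes with probability at most $x/(4\theta)$. If $X(\rho)\le-6\theta$, it fails with probability at most $1/(2\theta Kx)$ and makes at most $1/(\theta x)$ draws on average.*

### 3.3 The ballot rule

Let $r=\lceil1/\theta\rceil$, $m=\lfloor\theta K/r\rfloor$ and $x_0=\min\{1-\varepsilon,\sqrt{\theta/r}\}$.

**Ballot rule with threshold $\tau\in[\rho,1]$ and tolerance $x\in[K^{-1/2},x_0]$.**

1. Apply the screen.
2. Run $r$ audit walks for $z_i=(L_i-\varepsilon)\mathbb I\{U_i\le\tau\}-x$. End each walk at the first step that leaves it at or below zero, or after $m$ steps. Raise an *alarm* if some walk is positive at all $m$ steps.
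3. Without an alarm, accept the undrawn responses with $U_i\le\tau$. With an alarm, accept the undrawn responses with $U_i\le\rho$.

By the ballot theorem, a walk with drift $\mu>0$ stays positive with probability at least $\mu$. A walk with drift $-x$ ends within $1/x$ steps on average. The rule can therefore cancel excess error above order $x$ with about $1/x$ referrals on a typical prompt, although detecting that excess reliably would take about $1/x^2$.

**Lemma 2 (Truncation).** *Fix any prompt and average over the randomness of the ballot rule. Let $W$ be the mean of $K^{-1}\sum_i a_i(L_i-\varepsilon)$, and let $\ell$ be the mean of $K^{-1}\sum_i(1-a_i)\mathbb I\{U_i\le\tau\}$. For constants $C_1,C_2\ge1$,*
$$W\le C_1x,\qquad \ell\le D:=C_2\Big[\mathbb I\{X(\rho)>-6\theta\}+\frac{1/K+X(\tau)_+^2}{x}\Big].$$

Since also $W\le X(\tau)+\ell$, the quantity
$$V=\min\{C_1x,\ X(\tau)+D\}\tag{1}$$
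is an upper bound on $W$ that is easy to compute on a graded prompt. We bet against its mean, as in Step C. The upper limit of the observations is now of order $x$, where it was of order one.

**Theorem 2.** *Let $G\ge2$ and $\sigma\ge K^{-1/2}$ be given. There is a valid certificate with shortfall at most $C\sigma/\sqrt G$ at every regular law satisfying $\sup_\tau\operatorname{Var}X(\tau)\le\sigma^2$. There is also a valid certificate that returns plain thresholds, or refers everything, and has shortfall at most $C(\sigma/\sqrt G+1/G)$ at these laws.*

Theorem 2 does not require the random-effects structure.

### 3.4 The balance rule

The second rule moves the threshold separately on each prompt. Set $x=K^{-1/2}$ and $b=\{5/\theta+2+1/(2\theta\delta)\}x$.

**Balance rule.**

1. Apply the screen with tolerance $x$.
2. Make $\lceil\sqrt K\rceil$ fresh uniform draws with replacement and refer them. Start a ledger at their average of $L_i-\varepsilon$.
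3. Go through all responses in decreasing order of rank, breaking ties by index. While the ledger exceeds $-b$ and responses remain, refer the next one and subtract $(L_i-\varepsilon)/K$ from the ledger.
4. Accept every response that has not been referred.

The subtractions are exact. The estimation error in the ledger is therefore the same wherever the rule stops, and the choice of stopping point cannot exploit it.

**Theorem 3.** *Return the balance rule if $b\le\theta$ and the first graded prompt has $X(\rho)\le-6\theta$. Otherwise refer everything. This certificate is valid. For every $\omega\in[0,1]$, its shortfall on $\mathcal P_\omega$ is at most $C(\omega^2+K^{-1/2})$.*

## 4 LOWER BOUNDS

We start with the elementary obstacle that Bob faces.

**Proposition 1.** *At every law, a valid certificate that returns static rules achieves positive coverage with probability at most $\delta(1-\varepsilon)^{-G}$.*

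For the rates, fix any regular $q$. For $|y|\le\rho^2/4$, let $P_y$ have i.i.d. responses with uniform ranks and error curve $q_y=q+y\,\mathbb I_{[0,\rho]}$. Let $P_{\rm mix}$ be the equal mixture of $P_{-\rho^2\omega/4}$ and $P_{\rho^2\omega/4}$. Both $P_0$ and $P_{\rm mix}$ belong to $\mathcal P_\omega$.

We also consider *fixed-audit rules*. Such a rule refers a uniformly random subset of a fixed size $t$. It then chooses the accepted set from the ranks and those $t$ labels. The certificate may choose $t$.

**Theorem 4.** *There are constants $c>0$ and $A\ge1$ such that no valid certificate has shortfall at most $\gamma$ in any of the following cases.*

*(a) The law is $P_0$ and $\gamma=c/\sqrt{GK}$.*

*(b) The law is $P_{\rm mix}$, $\omega\ge AK^{-1/2}$, and $\gamma=c\min\{\omega/\sqrt G,\ \omega^2+K^{-1/2}\}$.*

*(c) The rules are static, and either the law is $P_0$ and $\gamma=c/G$, or the law is $P_{\rm mix}$ and $\gamma=c\,\omega/\sqrt G>0$.*

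*(d) The rules are fixed-audit rules, $K\ge G$, the law is $P_0$, and $\gamma=c\min\{(KG^2)^{-1/3},K^{-1/2}\}$.*

Each bound concerns a single law, so it applies even to a certificate designed for that law. As an example, take independent responses and $K=G^2$. Static rules lose order $G^{-1}$, fixed-audit rules lose at least order $G^{-4/3}$, and the ballot rule attains the optimal order $G^{-3/2}$.

*Proof of Theorem 1.* Theorems 2 and 3 give the upper bounds for $G\ge2$. For $G=1$, the static bound is trivial, and Theorem 3 suffices because $\omega^2+K^{-1/2}\le2\sigma$. Parts (a) and (c) of Theorem 4 give the static lower bound. For general rules, use (a) when $\omega<AK^{-1/2}$, where $\sigma\asymp K^{-1/2}$. Otherwise $\sigma\asymp\omega$, and (b) applies. ∎

## 5 SCOPE AND LIMITATIONS

If Bob's prompts follow the random-effects model, he can approach the best threshold's coverage as $K$ grows and $\omega$ shrinks, without grading more past prompts. His promise remains valid if the model is wrong.

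The results are rates. Our constants are large, and we report no experiments. With few responses and many prompts, as in the benchmarks of ABC, Theorem 1 shows that referrals cannot improve the rate. The rules need human grades to return while a prompt is being processed, and we assume exactly $K$ responses per prompt. Both rules are tuned with $\rho$, and Theorem 2 also uses $\sigma$. A wrong guess affects coverage only. As in ABC, the guarantee concerns the error pooled over prompts and gives no bound on the realized error of one prompt.

## 6 AI DISCLOSURE

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

For a regular curve, $\Psi(\tau)/\tau=\int_0^1q(\tau s)\,ds-\varepsilon$ has derivative at least $\rho/2$ and vanishes at $\tau^*$. Hence
$$\frac{\Psi(\tau)}{\tau-\tau^*}\ge\frac{\rho^2}2\quad\text{for }\tau\in[\rho,1]\setminus\{\tau^*\}.\tag{2}$$
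It follows that $\Psi(\rho)\le-8\theta$, $\Psi(1)\ge8\theta$, and $\kappa:=q(\tau^*)-\varepsilon\in[\rho^2/2,1]$. Also $\varepsilon>q(0)\ge\rho>4\theta$ and $x_0\le1-\varepsilon$, so both kinds of audit walk have $z_i\in[-1,1]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the uniform error $Z$ of an empirical distribution function of $K$ i.i.d. variables satisfies $\mathbb P(Z>z)\le2e^{-2Kz^2}$. Thus
$$\mathbb EZ^2\le1/K.\tag{3}$$

Let $S_j$ be a simple random walk with drift $\mu$. We use two classical facts (Feller, 1968, Chapters III and XIV). First, for $\mu>0$ and a positive integer $h$, the walk ever reaches $-h$ with probability $\{(1-\mu)/(1+\mu)\}^h\le e^{-2\mu h}$. Second, the ballot theorem gives
$$p_j:=\mathbb P(S_1>0,\dots,S_j>0)=\mathbb E(S_j/j)_+.$$
Since $\operatorname{Var}(S_j/j)\le1/j$,
$$\mu_+\le p_j\le\mu_++j^{-1/2},\qquad\text{and}\qquad p_j\le\frac1{4j|\mu|}\ \text{ if }\mu<0.\tag{4}$$
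The last bound uses $(v-a)_+\le v^2/(4a)$ for $a>0$.

Let $N$ be the first $j\ge1$ with $S_j\le0$, capped at $m$. Summing (4) gives the first bound below. Wald's identity $\mu\mathbb EN=\mathbb ES_N\ge-1$ gives the second:
$$\mathbb EN\le m\mu_++3\sqrt m,\qquad\text{and}\qquad\mathbb EN\le1/|\mu|\ \text{ if }\mu<0.\tag{5}$$

## B UPPER BOUNDS

### B.1 Proof of Lemma 1

Write $h=\lceil1/x\rceil$ and $m_0=\lceil2Kx/\theta\rceil$. Because $Kx^2\ge1$ and $x\le1$, we have $m_0\le3Kx/\theta$ and $h\le2/x\le\theta m_0$. The drift is $X(\rho)+4\theta$.

If the drift exceeds $2\theta$, the walk reaches $-h$ with probability at most $e^{-4\theta/x}\le x/(4\theta)$.

If the drift is at most $-2\theta$, failure requires $S_{m_0}$ to exceed its mean by $\theta m_0$. By Chebyshev's inequality, this has probability at most $1/(\theta^2m_0)\le1/(2\theta Kx)$. By Wald's identity, the expected number of draws is at most $h/(2\theta)\le1/(\theta x)$. ∎

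### B.2 Proof of Lemma 2

The range of $x$ implies $K\ge r/\theta$, so $m\ge\max\{1,\theta K/(2r)\}$. The walks in step 2 have drift $\mu=X(\tau)-x$ and are independent of the screen. Their alarm probability is $\alpha=1-(1-p_m)^r$. We have $\alpha\ge p_m$ and $\alpha\ge rp_m(1-p_m)^{r-1}\ge rp_m(1-\alpha)$. Together with (4), this gives
$$\mu_+\le\alpha,\qquad(1-\alpha)\mu_+\le\theta\alpha.\tag{6}$$

*The bound on $W$.* If $X(\rho)>-2\theta$, then $W$ is at most the probability of passing the screen, which is at most $x/(4\theta)$.

Suppose that $X(\rho)\le-2\theta$. Removing a drawn response changes the excess error by at most $1/K$. By Lemma 1 and (5), the expected excess error given a pass is at most
$$(1-\alpha)(x+\mu)-2\theta\alpha+\frac{3x}\theta+\frac{r(m\mu_++3\sqrt m)}K.$$
Since $rm\le\theta K$ and $\sqrt m/K\le x$, this is at most
$$\big\{(1-\alpha)\mu_++\theta\mu_+-2\theta\alpha\big\}+(1+3/\theta+3r)x.$$
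The term in braces is nonpositive by (6). A failed screen contributes zero. Hence $C_1=1+3/\theta+3r$ works.

*The bound on $\ell$.* Since $\ell\le1$, we may assume $X(\rho)\le-6\theta$. A response with $U_i\le\tau$ is lost only through a failed screen, an alarm, or a draw. Lemma 1 therefore gives
$$\ell\le\frac{3}{2\theta Kx}+r\Big(p_m+\frac{\mathbb EN}K\Big).$$
If $X(\tau)\le x/2$, then $\mu\le-x/2$, and (4) and (5) give $p_m+\mathbb EN/K\le C/(Kx)$. If $X(\tau)>x/2$, then $K^{-1/2}\le2X(\tau)$, and they give
$$p_m+\mathbb EN/K\le C(\mu_++K^{-1/2})\le3C\,X(\tau)\le6C\,X(\tau)^2/x.\qquad∎$$

### B.3 Proof of Theorem 2

We treat two constructions together.

- *Thresholds.* Set $\gamma=\sigma/\sqrt G+1/G$ and $x=G\gamma\ge1$. Accept when $U_i\le\tau$, and set $D=0$ and $V=X(\tau)$.
- *Ballot rules.* If $\sigma\sqrt G\le x_0$, set $\gamma=\sigma/\sqrt G$ and $x=G\gamma\in[K^{-1/2},x_0]$. Use the ballot rule, with $V$ from (1).

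If $\sigma\sqrt G>x_0$, then $1/G\le\sigma/(x_0\sqrt G)$, so the first construction proves both claims.

In both constructions $G\sigma^2\le x^2$ and $V\le C_1x$, and $\vartheta\le\mathbb EV$ under every law. Now take a law as in the theorem and $\tau\in[\rho,\tau^*]$. Then $\mathbb EX(\tau)_+^2\le\sigma^2$, because $\Psi(\tau)\le0$. Also $\mathbb P\{X(\rho)>-6\theta\}\le\sigma^2/(4\theta^2)$. In the second construction $\sigma^2\le\sigma^2/x=\gamma$. In both, therefore,
$$\mathbb ED\le C_3\gamma,\qquad\mathrm{cov}\ge\tau-C_3\gamma,\qquad\vartheta\le\Psi(\tau)+C_3\gamma.\tag{7}$$

*The certificate.* Take large constants $A_1\ge\max(C_1,C_3)$ and then $A_2$, as specified below. Put $\lambda=1/(A_1x)$ and $w=A_2\gamma$. If $4w>\rho$, refer everything, which has shortfall at most $1\le C\gamma$.

Otherwise let $\bar X$ be the average of $X$ over the first $\lfloor G/2\rfloor\ge G/3$ prompts. Let $\tilde\tau$ be the first point of the grid $\{\rho,\rho+w,\dots\}\cap[0,1]$ with $\bar X(\tilde\tau)>0$, or $1$ if there is none. Set $\tau=\max\{\rho,\tilde\tau-3w\}$. Return the rule with threshold $\tau$ if
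$$\prod_g(1-\lambda V_g)\ge1/\delta,$$
where $g$ ranges over the remaining $G'\ge G/2$ prompts. Otherwise refer everything.

*Validity.* Condition on $\tau$. The factors are independent and nonnegative. If the rule is unsafe, each has mean below one, and Markov's inequality bounds the probability of returning it by $\delta$.

*The threshold.* By (2) and Chebyshev's inequality, $\bar X$ fails to have the sign of $\Psi$ at a grid point $u\ne\tau^*$ with probability at most $12\gamma^2/\{\rho^4(u-\tau^*)^2\}$. The sum over grid points with $|u-\tau^*|\ge w$ is at most $40/(\rho^4A_2^2)$, which is at most $\delta/2$ for large $A_2$. Outside this event, $\tilde\tau\in(\tau^*-w,\tau^*+2w)$. Consequently
$$\tau^*-4w\le\tau\le\tau^*-w,\qquad a:=-\Psi(\tau)\ge\rho^2A_2\gamma/2.$$

*The test.* Condition on such a $\tau$, and let $Y_g=X_g(\tau)+a$. These variables are centered, with variance at most $\sigma^2$. By Markov's inequality and (7), the three bounds
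$$\Big|\lambda\sum_gY_g\Big|\le\tfrac14,\qquad\lambda^2\sum_gY_g^2\le\tfrac1{16},\qquad\lambda\sum_gD_g\le\tfrac14$$
hold except with probability $32/A_1^2+4C_3/A_1$. Choose $A_1$ to make this at most $\delta/2$.

When the three bounds hold, the numbers $v_g=\lambda(Y_g+D_g)/(1+\lambda a)$ satisfy $\sum v_g\le1/2$ and $\sum v_g^2\le1/4$. Moreover $1-\lambda V_g\ge(1+\lambda a)(1-v_g)$. Using $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$, we obtain
$$\prod_g(1-\lambda V_g)\ge\frac{(1+\lambda a)^{G'}}e\ge\frac{G\lambda a}{2e}\ge\frac{\rho^2A_2}{4eA_1}.$$
Choose $A_2$ to make the right side at least $1/\delta$. The rule is then returned. This choice also gives $a\ge C_3\gamma$, so by (7) the rule is safe and has coverage at least $\tau^*-(4A_2+C_3)\gamma$. ∎

### B.4 Proof of Theorem 3

If $b>\theta$, then $K$ is bounded by a constant and the claims are trivial. Assume $b\le\theta$, which implies $x\le\theta$.

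Fix a prompt. Let $\xi$ be $X(1)$ minus the initial ledger, with the draws of step 2 defined even when the screen fails. Then $\xi$ is independent of the screen, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le x$. Let $X_k$ be the sum of $(L_i-\varepsilon)/K$ over the $k$ smallest ranks. When $k$ responses remain in step 3, the ledger equals $X_k-\xi$. The rule stops at the largest $\hat k$ with $X_{\hat k}\le\xi-b$. If there is none, it accepts nothing.

*Validity.* Suppose that $X(\rho)\le-2\theta$. Since $X(\rho)$ is one of the $X_k$, the event $B$ that $\hat k$ does not exist implies $\xi<-\theta$. On $B$ we thus have $b-\xi\le2\xi^2/\theta$. The draws in steps 1 and 2 change the excess error by at most $(3/\theta+2)x$. Given a pass, the expected excess error is at most
$$\mathbb E[(\xi-b)\mathbb I_{B^c}]+(3/\theta+2)x\le-b+\frac{2x}\theta+(3/\theta+2)x=-\frac{x}{2\theta\delta}.$$
By Lemma 1, the expected excess error on a prompt is therefore at most:

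- $x/(4\theta)$ if $X(\rho)>-2\theta$;
- $0$ if $-6\theta<X(\rho)\le-2\theta$;
- $-x/(4\theta\delta)$ if $X(\rho)\le-6\theta$, since the screen then passes with probability at least $1/2$.

So the rule is safe whenever $\mathbb P\{X(\rho)\le-6\theta\}\ge\delta$. In all other cases it is returned with probability below $\delta$.

*Coverage.* Let $P\in\mathcal P_\omega$ and $\sigma^2=\omega^2+1/K$. If $\sigma^2>4\theta^2\delta$, the claimed bound exceeds one for large $C$, and validity proves it. Otherwise $\mathbb P\{X(\rho)\le-6\theta\}\ge1-\delta$. The rule is then safe and is returned with probability at least $1-\delta$. It remains to bound its coverage.

Let $\Psi_Q(\tau)=\int_0^\tau(Q-\varepsilon)$ and $\Omega=\|Q-q\|_\infty$. Let $Z$ be the uniform error of the empirical distribution of the ranks, and let $Z'=\sup_\tau|X(\tau)-\Psi_Q(\tau)|$. Given $Q$, apply (3) to the ranks and to the variables that equal $U_i$ when $L_i=1$ and $2$ otherwise. This gives $\mathbb EZ\le x$ and $\mathbb EZ'\le2x$.

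Let $E$ be the event that the screen passes, $X(\rho)\le-6\theta$, $X(1)\ge6\theta$ and $|\xi|\le\theta$. Chebyshev's inequality and Lemma 1 give $\mathbb P(E^c)\le C(\omega^2+x)$.

On $E$ we have $\#\{i:U_i\le\rho\}\le\hat k<K$. Ranks are almost surely distinct, so the $\hat k$ remaining responses form the set $\{U_i\le\hat\tau\}$, where $\hat\tau$ is the larger of $\rho$ and the $\hat k$th smallest rank. Maximality of $\hat k$ gives $|X(\hat\tau)-\xi+b|\le1/K$. Hence
$$|\Psi_Q(\hat\tau)-\xi|\le\zeta:=b+1/K+Z'.$$
By (2), $|\hat\tau-\tau^*|\le C(|\xi|+\Omega+\zeta)$. Since $q'\le1/\rho$,
$$\big|\Psi_Q(\hat\tau)-\Psi_Q(\tau^*)-\kappa(\hat\tau-\tau^*)\big|\le\frac{(\hat\tau-\tau^*)^2}{2\rho}+\Omega|\hat\tau-\tau^*|.$$
As $\zeta$ is bounded, it follows that on $E$
$$\kappa(\hat\tau-\tau^*)\ge\{\xi-\Psi_Q(\tau^*)\}-C(\xi^2+\Omega^2+\zeta).$$
The term in braces has mean zero and absolute value at most $2$. Its integral over $E$ is thus at least $-2\mathbb P(E^c)$. We conclude that $\mathbb E[(\hat\tau-\tau^*)\mathbb I_E]\ge-C(\omega^2+x)$.

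On $E$, the accepted fraction is at least $\hat\tau-Z-(3/\theta+2)x$. Therefore $\mathrm{cov}\ge\tau^*-C(\omega^2+x)$. ∎

## C LOWER BOUNDS

### C.1 Proof of Proposition 1

Let $P'$ draw a prompt from $P$ and, with probability $p$, set all its labels to one. A static rule has the same coverage under both laws, and
$$\vartheta_{P'}=(1-p)\vartheta_P+p(1-\varepsilon)\,\mathrm{cov}\ \ge\ (p-\varepsilon)\,\mathrm{cov}.\tag{8}$$
For $p>\varepsilon$, every static rule with positive coverage is unsafe under $P'$. Since $P'^{\otimes G}\ge(1-p)^GP^{\otimes G}$, validity gives $(1-p)^G\,\mathbb P_P(\mathrm{cov}>0)\le\delta$. Let $p$ decrease to $\varepsilon$. ∎

### C.2 Rules with nearly optimal coverage

The next inequalities show that a nearly optimal rule audits few confident grades and departs little from the best threshold. Let $a_i^*=\mathbb I\{U_i\le\tau^*\}$ and $d=K^{-1}\sum_i|a_i-a_i^*|$. Let $T$ count the referred responses with $U_i\le\rho$. A subscript $y$ refers to $P_y$, and $\|f\|_y^2=\mathbb E_yf^2$.

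A rule cannot see $L_i$ without referring response $i$, so $a_i$ does not depend on $L_i$. Hence $\mathbb E_y[a_iL_i]=\mathbb E_y[a_iq_y(U_i)]$. The difference $q_y(u)-q(\tau^*)$ has the sign of $u-\tau^*$ and magnitude at least $\rho|u-\tau^*|/2$. Adding and subtracting $a_i^*$ gives
$$\vartheta_y=\rho y+\Lambda_y-\kappa(\tau^*-\mathrm{cov}_y),\qquad\Lambda_y:=\mathbb E_y\frac1K\sum_i|a_i-a_i^*|\,|q_y(U_i)-q(\tau^*)|.\tag{9}$$

We claim that
$$\mathbb E_yT\le CK\Lambda_y,\qquad\|d\|_y^2\le C(\Lambda_y+1/K).\tag{10}$$
Each response counted by $T$ contributes at least $\rho^2/(2K)$ to the average in (9), which proves the first bound. For the second, let $Z$ be the uniform error of the empirical distribution of the ranks. If $d\ge8Z$, at most $Kd/2$ ranks lie within $d/8$ of $\tau^*$. At least $Kd/2$ disagreements then lie farther away, so the average in (9) is at least $\rho d^2/32$. If $d<8Z$, then $d^2\le64Z^2$, and (3) applies.

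Now take $u<v$ in $[-\rho^2/4,\rho^2/4]$, and put $F=K^{-1}\sum_i(a_i-a_i^*)\{q_u(U_i)-\varepsilon\}$. Then $|F|\le d\le1$, and
$$\vartheta_v-\vartheta_u=(v-u)(\rho-\mathbb E_vT/K)+\mathbb E_vF-\mathbb E_uF.\tag{11}$$

The *transcript* consists of the ranks, the rule's randomness and the labels that it reads. It determines $F$, $d$ and $T$. Let $f_u,f_v$ be its densities, and let $H^2=\int(\sqrt{f_u}-\sqrt{f_v})^2$. Only labels with $U_i\le\rho$ have different conditional laws, and each contributes relative entropy at most $4(v-u)^2/\rho$. The chain rule for adaptive sampling (as in Kaufmann et al., 2016) and $H^2\le\mathrm{KL}$ give
$$H^2\le\min\{2,\ C(v-u)^2\,\mathbb E_uT\}.\tag{12}$$
The Cauchy–Schwarz inequality, the triangle inequality in $L^2$, and $\mathrm{TV}\le H$ give, respectively,
$$|\mathbb E_vF-\mathbb E_uF|\le H(\|d\|_u+\|d\|_v),\qquad\|d\|_v\le\|d\|_u+H,\qquad\frac{\mathbb E_vT}K\le\frac{\mathbb E_uT}K+H.\tag{13}$$

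### C.3 Proof of Theorem 4

Let $P$ be the law in the case considered. Call a rule *good* if it is safe under $P$ with coverage at least $\tau^*-\gamma$. By (9), averaged over the two components when $P=P_{\rm mix}$, a good rule satisfies
$$\vartheta_P\ge-\gamma,\qquad\Lambda_y\le2\gamma\ \text{ for each component }P_y\text{ of }P.\tag{14}$$

In each case we construct one law $P'$ under which all good rules of the permitted type are unsafe, with $\mathrm{TV}(P^{\otimes G},P'^{\otimes G})<1-2\delta$. A valid certificate then returns a good rule with probability below $1-\delta$ under $P$, as required. We choose a small constant $c_1\le\rho^2/4$ to ensure the total variation bound, and afterwards take $c$ small enough.

*(a)* Let $v=c_1/\sqrt{GK}$ and $P'=P_v$. The relative entropy between the samples is at most $Cc_1^2$, so Pinsker's inequality gives the total variation bound.

Take $u=0$. For a good rule, (10), (12) and (14) give $H^2\le Cv^2K\gamma\le C\gamma$. By (13), $\mathbb E_vT/K\le C\sqrt\gamma$ and
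$$|\mathbb E_vF-\mathbb E_0F|\le Cv\sqrt{K\gamma}\sqrt{\gamma+1/K}=Cv\sqrt{K\gamma^2+\gamma}\le Cv\sqrt{c^2+c}.$$
For small $c$, (11) gives $\vartheta_v\ge-\gamma+\rho v/2>0$.

*(b)* Let $v=-u=\rho^2\omega/4$. Let $P'$ give weights $1/2-\beta$ and $1/2+\beta$ to $P_u$ and $P_v$, with $\beta=c_1/\sqrt G$. By data processing, the relative entropy between the samples is again at most $Cc_1^2$. Also
$$\vartheta_{P'}=\vartheta_P+\beta(\vartheta_v-\vartheta_u).\tag{15}$$
For a good rule, (10) and (14) apply to both components. With (12) and (13), they give $\mathbb E_vT/K\le C\gamma$ and
$$|\mathbb E_vF-\mathbb E_uF|\le C\min\{1,\ \omega\sqrt{K\gamma}\}\sqrt{\gamma+1/K}.$$
Either $\gamma\le2cK^{-1/2}$ or $\gamma\le2c\omega^2$. In the first case, the right side is at most $C\omega\sqrt{4c^2+2c}$. In the second, it is at most $C\omega\sqrt{2c+A^{-2}}$.

For large $A$ and small $c$, (11) therefore gives $\vartheta_v-\vartheta_u\ge\rho v$. Since $\gamma\le c\omega/\sqrt G$, (15) is positive for small $c$.

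*(c)* At $P_{\rm mix}$, use the same $P'$ as in (b). A static rule has $\mathbb E_vF=\mathbb E_uF$. Hence $\vartheta_v-\vartheta_u\ge2v(\rho-C\gamma)$, and (15) is positive for small $c$.

At $P_0$, use the law in (8) with $p=c_1/G$. The total variation distance between the samples is at most $c_1$. A good rule has coverage at least $\rho$ when $c\le\rho$, so $\vartheta_{P'}\ge-\gamma+p(1-\varepsilon)\rho>0$ for small $c$.

*(d)* Write $\gamma=c\gamma_0$. Since $K\ge G$, we have $K\gamma_0\ge1$. Put
$$v=\frac{\rho^2}{4\sqrt{K\gamma_0}},\qquad p=\frac{c_1}G,\qquad P'=(1-p)P_0+pP_v.$$
The total variation distance between the samples is at most $c_1$.

A good rule with audit size $t$ has $\mathbb E_0T\ge\rho t$, so $t\le CK\gamma$ by (10) and (14). Its accepted set is a function of the ranks, its randomness and the $t$ audited labels. For small $c$, the chi-square divergence of these data under $P_v$ from $P_0$ satisfies
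$$\chi^2\le(1+4v^2/\rho)^t-1\le Cv^2K\gamma\le Cc.$$
Take $u=0$. The Cauchy–Schwarz inequality gives $\mathbb E_vT/K\le C\gamma+\chi$ and
$$|\mathbb E_vF-\mathbb E_0F|\le\chi\|d\|_0\le Cv\sqrt{K\gamma^2+\gamma}\le Cv\sqrt{c^2+c}.$$
By (11), $\vartheta_v-\vartheta_0\ge\rho v/2$ for small $c$. Finally, $\gamma_0^3\le1/(KG^2)$ implies $v/G\ge\rho^2\gamma_0/4$. Therefore
$$\vartheta_{P'}\ge-c\gamma_0+c_1\rho^3\gamma_0/8,$$
which is positive for small $c$. ∎
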